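# Continuous-Time Liapunov Systems Count in Base Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the exponential growth rate of the number of full oscillations that a continuous-time symmetric Hopfield net with saturated-linear activation can perform. In dimension $m$, whatever the real weights and the initial state, a unit passes between its two saturated states at most $m^{3/2}3^m$ times. We construct systems in which it does so $3^{m-O(\sqrt m)}$ times. Such a system runs for exponentially more steps than any convergent deterministic network of $m$ binary gates.

The construction simulates $N$ steps of any network of $n$ threshold gates in dimension $3n+\log_3N+O(\sqrt{\log N})$. Every step-by-step simulation by saturated units of $N$ state-changing steps needs dimension $\log_3N-O(\log\log N)$. For convergent computations, the dimension $18n+7$ of Šíma and Orponen drops to at most $3.64n+O(\sqrt n)$. Only the dimension is optimized: we give no bound on the precision of the weights or on the simulation time.

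## 1. INTRODUCTION

The continuous-time symmetric Hopfield net [3, 11] is one of the basic models of analog computation (see [1] for a survey). Its dynamics admits a Liapunov function, so every oscillation must eventually die out. Šíma and Orponen [14] showed that the model is nevertheless capable of general computation. They built a *clock* of $8n+7$ units that emits $2^n$ pulses, and used it to simulate any convergent network of $n$ threshold gates in dimension $18n+7$. Their separate study of long transients [15] uses a counter with six units per bit. Both constructions descend from the discrete counter of Goles and Martínez [7], used in [13].

In this paper we ask how small such a clock can be. For the model of [14] with unrestricted real weights, the answer is that $N$ pulses need, and can be produced by, $(1+o(1))\log_3N$ units. Thus the best clock for $2^n$ pulses has about $0.631n$ units, fewer than the number of bits in the counter it replaces.

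The number three appears because a unit may be saturated at 0, saturated at 1, or unsaturated. We show that a trajectory can travel only a polynomial distance within each of the $3^m$ resulting patterns, however often it returns there.

The main work is to attain this bound. The unsaturated state must serve as a third digit value, and there is no room for even one auxiliary unit per digit. We balance a digit on top of the energy barrier between its two saturated states. A controller shared by all digits collects energy from a falling digit and spends it on lifting the less significant ones. It reaches each block of digits through just two units. Their couplings are graded so steeply that one digit can be moved while the more significant ones remain balanced.

Finite trajectory length for symmetric networks with this activation was studied by Forti and Tesi [6]. D'Acunto and Kurdyka [4] bound the length of polynomial gradient trajectories in a ball in terms of degree and dimension, by considering the smallest gradient on each energy level. Our upper bound is an elementary version of their idea, applied to each face of the cube. Gupta, Balakrishnan and Ramdas [9] give length bounds for other classes of potentials, and qualitative non-oscillation theorems for analytic and definable gradients have recently appeared [16, 17]. Trajectories that linger at successive saddles were used by Du et al. [5] to slow down gradient descent. Our construction also borrows quadratic penalties for unary codes from Hopfield and Tank [12], and three-phase clocking from parametron logic [8].

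Section 2 fixes the definitions. Section 3 describes the simulation, and Section 4 verifies it. Section 5 proves the matching bound. Section 6 traces one carry, and Section 7 lists open problems.

## 2. PRELIMINARIES

A *threshold logic network (TLN)* of $n$ gates has integer weights $w_{ji}$ and biases $w_{j0}$. Its state $Y\in\{0,1\}^n$ is updated in parallel: the new value of $Y_j$ is 1 exactly when $w_{j0}+\sum_iw_{ji}Y_i\ge0$. We write $Y^{(0)},Y^{(1)},\dots$ for a computation.

A *Hopfield system* of dimension $m$ is given by

$$y'=-y+\sigma(\xi),\qquad \xi=Wy+\theta,\qquad y(0)\in[0,1]^m. \tag{1}$$

Here $W$ is a real symmetric matrix, and $\sigma$ applies $\min(1,\max(0,\cdot))$ to each coordinate. The state $y$ stays in the cube. Unit $i$ is *saturated* at 0 if $\xi_i\le0$, and at 1 if $\xi_i\ge1$.

As in [14], saturation represents binary values. A trajectory *simulates $N$ steps* of a computation if there are $n$ output units and times $s_0<\dots<s_N$ such that at time $s_i$ these units are saturated at $Y^{(i)}$.

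Put $v=\sigma(\xi)$ and $E(v)=\frac12|v|^2-\frac12v\cdot Wv-\theta\cdot v$. By (1),

$$\xi'=-\xi+Wv+\theta=-\nabla E(v)-(\xi-v). \tag{2}$$

Hence, at almost every time,

$$v_i'=\begin{cases}-\partial_iE(v)&\text{if }0<v_i<1,\\0&\text{otherwise,}\end{cases}\qquad\qquad \frac{d}{dt}E(v)=-|v'|^2. \tag{3}$$

We use two standard facts. First, let $F$ be a quadratic polynomial and $P$ a polytope. From each point of $P$ there starts a unique Lipschitz curve $\zeta$ in $P$ satisfying, at almost every time,

$$(\zeta'+\nabla F(\zeta))\cdot(\omega-\zeta)\ge0\quad\text{for all }\omega\in P \tag{4}$$

(see [2]). We call it the *descent* of $F$ on $P$. Testing (4) with nearby points of the curve gives $|\zeta'|^2=-\nabla F\cdot\zeta'$. On a product of polytopes, both this identity and (4) hold in each factor.

Second, let $P=\{\zeta\in[0,1]^m:R(\zeta)=0\}$ be nonempty, with $R$ affine. Then $\operatorname{dist}(v,P)=O(|R(v)|)$ uniformly for $v\in[0,1]^m$ (Hoffman [10]).

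## 3. THE SIMULATION

THEOREM 1. *For every TLN of $n$ gates and every integer $b\ge1$ there is a Hopfield system of dimension*
$$m=b^2+57b+3n+12$$
*that simulates $3^{b^2}-1$ steps of every computation of the TLN. Its initial state is $Y^{(0)}$ on the output units and a fixed real vector elsewhere. After the last step the output units stay saturated at their values forever.*

Choosing $b=\lceil\sqrt{\log_3(N+1)}\rceil$ gives at least $N$ steps in dimension $3n+\log_3N+O(\sqrt{\log N})$. A convergent computation needs at most $N=2^n$ steps, and $3+\log_32<3.64$.

PROOF. We first design an abstract machine, and then encode its control with $O(b)$ variables. The verification follows in Section 4.

**Machines.** A *machine* is a finite graph with positive edge lengths, together with a quadratic energy $H_a(x)$ for each vertex $a$, where $x$ ranges over a unit cube. A *run* follows a finite walk in the graph. On an edge $aa'$ of length $\ell$, a variable $u$ goes from 0 to 1 according to

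$$\ell^2u'=H_a(x)-H_{a'}(x). \tag{5}$$

Meanwhile $x$ obeys (4) on the cube, with $F=(1-u)H_a+uH_{a'}$. We require:

- **(R1)** The right side of (5) is positive throughout the traversal, endpoints included.
- **(R2)** When the traversal begins, every neighbor of $a$ other than $a'$ has strictly greater energy than $a$.

The *force* on a coordinate $x_i$ is $-\partial_iF$. The coordinate is *pinned* if it equals 0 or 1 and its force points strictly out of the cube.

All edges of our machine have squared length $\mu$, a small parameter. A *timer* of duration $\tau$ at $a$ is an edge to a new vertex $a^+$ with $H_{a^+}=H_a-\mu/\tau$. Its traversal takes time exactly $\tau$, during which the forces are those of $H_a$.

**The counter.** There are $r=b^2$ digit variables $x_1,\dots,x_r$ and $3n$ gate variables $g$, which together form $x$. Put

$$q_k=60x_k-48\in[-48,12],\qquad K_k=10^{4k},\qquad U(x)=-\tfrac12\sum_kK_kq_k^2+\kappa J(g),$$

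where $\kappa J$ is defined below. The positions $q_k=0,\,12,\,-48$ represent the digit values $0,1,2$, respectively. The first position is an unstable equilibrium of $U$, and the other two are pinned.

For each $k$ there is a *level* of 18 vertices, joined by the paths

$$\begin{gathered}
T\,C,\qquad T\,D,\qquad D\,A_1\,A_1^+\,A_2\,A_2^+\,A_3\,X,\\
D\,B_0\,B_1\,B_1^+\,B_2\,B_2^+\,B_3\,X,\qquad S_1\,S_1^+\,S_2\,X.
\end{gathered}$$

We write $a[k]$ for vertex $a$ of level $k$. Its energy is $U+K_ke_a(q_k)$, according to the following table. Timer durations are in units of $1/(3600K_k)$.

| $a$ | $e_a(q)$ | timer |
|---|---|---|
| $T$ | $-1$ | |
| $C$ | $46+q$ | |
| $D$ | $-2-2q$ | |
| $A_1$ | $-3-q$ | $\ln7$ |
| $A_2$ | $-40+5q$ | $4$ |
| $B_0$ | $-1-3q$ | |
| $B_1$ | $-194+13q$ | $\ln37$ |
| $B_2$ | $-1059-23q$ | $4$ |
| $S_1$ | $3-49q$ | $\ln49$ |
| $A_3,B_3,S_2$ | $2$ | |
| $X$ | $1$ | |

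Let $f_a=-de_a/dq$, and call $a$ *active* if $f_a\ne0$. Vertices outside the levels are inactive.

The vertices $T$ and $D$ read the digit. The $A$-path changes its value from 0 to 1, and the $B$-path from 1 to 2. Each first pushes the digit and then brakes its fall, which recovers energy. The $S$-path resets the value from 2 to 0.

For $k<r$ we add the edges $C[k]\,T[k+1]$ and $X[k+1]\,S_1[k]$. When $b$ divides $k$, we subdivide them by vertices $\tilde T[k+1]$ and $\tilde X[k+1]$, of energies $U-K_{k+1}/2$ and $U+K_{k+1}/2$, respectively.

**The gates.** The gate variables form three layers $g_0,g_1,g_2\in[0,1]^n$, with $g_0$ as output. Let $M=3+\sum_{j\ge1,i\ge0}|w_{ji}|$ and

$$J(g)=-\sum_{i,j\ge1}w_{ji}\,g_{0i}\,g_{1j}-g_1\cdot g_2-g_2\cdot g_0+M\sum_{\lambda,j}g_{\lambda j}(1-g_{\lambda j}).$$

To *clear* a layer, we give each of its variables the bias $-3M$. To *load* layer 1, we give $g_{1j}$ the bias $M+w_{j0}+\frac12$. To load layer 0 or 2, we give each of its variables the bias $M-\frac12$. Let $\varphi_1,\dots,\varphi_6$ be the bias vectors of the operations

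$$\text{load 1, clear 0, load 2, clear 1, load 0, clear 2.}$$

Fix $\kappa>0$ so that $\kappa|\varphi_i\cdot g|\le\frac14$ on the cube. Join $X[1]$ to $T[1]$ through a *service path* $O_1O_1^+\cdots O_6O_6^+$. Here $O_i$ has energy $U-i-\kappa\varphi_i\cdot g$ and a timer of duration $3/\kappa$. This completes the machine.

**Encoding the control.** Each vertex receives a *label* and a *block*:

- Vertex $a[k]$ has label $(a,\ k\bmod3b)$ and block $\lceil k/b\rceil$.
- The twelve service vertices have labels of their own and block 1.
- The vertices $\tilde T[jb+1]$ and $\tilde X[jb+1]$ have the labels of $T[jb+1]$ and $X[jb+1]$, respectively, but block $j$.

The pair of label and block determines the vertex. The *position* of level $k$ is the number $i\in\{1,\dots,b\}$ congruent to $k$ modulo $b$. It is determined by the label.

The control vector $c$ has a coordinate $z_s$ for each of the $54b+12$ possible labels, and coordinates $p_j,h_j^+,h_j^-$ for each of the $b$ blocks. So $(c,x)$ has the dimension stated in the theorem.

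Let $\delta=\sqrt{\mu/2}$, and let $\eta>0$ be small. For the label $s$ of an active vertex $a$ at position $i$, put

$$\gamma^+(s)=(50+f_a)\,\eta^{\,b+1-i},\qquad \gamma^-(s)=50\,\eta^{\,2(b+1-i)}.$$

For all other labels put $\gamma^\pm(s)=0$. Let $Q$ be the polytope

$$c\ge0,\qquad \sum_sz_s=\sum_jp_j=\delta,\qquad \sum_jh_j^\pm=\sum_s\gamma^\pm(s)z_s. \tag{6}$$

For small $\mu$ and $\eta$ it lies in the unit cube. We declare the following pairs of distinct coordinates to be in *conflict*:

- $z_s,z_{s'}$, unless $s,s'$ are the labels of two adjacent vertices;
- $p_j,p_{j'}$, if $|j-j'|\ge2$;
- $z_s,p_j$, unless some vertex has label $s$ and block $j$;
- $h_j^\pm,p_{j'}$, if $j\ne j'$.

Let $\Pi(c)$ be the sum of the products of all conflicting pairs, and let $\Gamma=\{c\in Q:\Pi(c)=0\}$.

Write $s(a),j(a)$ for the label and block of $a$, and $V_a$ for the constant term of the affine function $H_a-U$. With $k(j,l)=(j-1)b+l$, define the quadratic polynomial

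$$\begin{aligned}
H(c,x)={}&U(x)+\frac1{\delta^2}\sum_aV_a\,z_{s(a)}p_{j(a)}-\frac\kappa\delta\sum_{i=1}^6\big(z_{O_i}+z_{O_i^+}\big)\,\varphi_i\cdot g\\
&-\frac{60}\delta\sum_{j,l=1}^bK_{k(j,l)}\,x_{k(j,l)}\big(\eta^{\,l-b-1}h_j^+-\eta^{\,2(l-b-1)}h_j^-\big).
\end{aligned}\tag{7}$$

Finally, write the four equations in (6) as $R=0$. The Hopfield system is defined by

$$G=H+L\Pi+\tfrac\Lambda2|R|^2,\qquad Wy+\theta=y-\Lambda^{-3}\nabla G(y). \tag{8}$$

Since $G$ is quadratic, $W$ is symmetric. We choose $\mu$ small, then $\eta$ small, then $L$ large, and then $\Lambda$ large.

## 4. FORMAL VERIFICATION

There is one lemma for each parameter. Lemma 1 shows that the machine counts, and Lemma 2 that its run survives the encoding. Lemma 3 shows that the penalty $L\Pi$ makes a descent follow this run. Lemma 4 shows that the Hopfield system follows the descent. Implied constants may depend on everything fixed earlier. As there are finitely many inputs $Y^{(0)}$, each parameter can be chosen for all of them at once.

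LEMMA 1. *Start the machine at $T[1]$ with all $q_k=0$ and $g=(Y^{(0)},0,0)$. For small $\mu$ it has a run that ends at $C[r]$ and visits $T[1]$ exactly $3^r$ times. Number these visits from 0. Then:*

*(a) On the edge following visit $i$, layer 0 is pinned at $Y^{(i)}$.*

*(b) Whenever $T[k]$ is reached, all $x_l$ with $l<k$ are pinned at 0 from the preceding visit to $T[1]$ until the next visit to $X[k]$, or until the end if there is none.*

*(c) After the last visit to $T[1]$, all coordinates of $x$ are pinned.*

PROOF. We first compute nominal values, treating all edges other than timers as instantaneous and ignoring the terms $\mu/\tau$.

During a timer at $a[k]$, in the time units of the table, $q=q_k$ satisfies $q'=q+f_a$ until it meets an end of $[-48,12]$. The five motions are:

- $A_1$: $q=e^t-1$ goes from $0$ to $6$.
- $A_2$: $q=5+e^t$ reaches $12$ at time $\ln7<4$ and stays there.
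- $B_1$: $q=13-e^t$ goes from $12$ to $-24$.
- $B_2$: $q=-23-e^t$ reaches $-48$ at time $\ln25<4$ and stays there.
- $S_1$: $q=e^t-49$ goes from $-48$ to $0$.

The successive values of $(H_a-U)/K_k$ are as follows, where $\Rightarrow$ marks a timer.

| initial $q_k$ | route | values |
|---|---|---|
| $-48$ | $T,C,T[k+1]$ | $-1,\,-2,\,-10^4$ |
| $0$ | $T,D$, $A$-path | $-1,\,-2,\,-3\Rightarrow-9,\,-10\Rightarrow20,\,2,\,1$ |
| $12$ | $T,D$, $B$-path | $-1,\,-26,\,-37,\,-38\Rightarrow-506,\,-507\Rightarrow45,\,2,\,1$ |
| $-48$ | $X[k+1]$, $S$-path | $10^4,\,2355\Rightarrow3,\,2,\,1$ |

The subdividing vertices insert the values $\mp5000$ in the first and last rows. By the choice of $\kappa$, the service path also descends. Thus every non-timer edge on these routes lowers the energy by at least $\frac12$.

Condition (R2) follows from (R1) at vertices of degree two. The other vertices to check are $T$, $D$ and $X$.

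- At $T$, the predecessor has greater energy for every $x$. Moreover $e_D(-48)=94>-1$, and $e_C(q)>-1$ for $q=0,12$.
- At $D$, we have $e_{B_0}(0)=-1>-2$ and $e_{A_1}(12)=-15>-26$.
- At $X$, all three predecessors have the value $2>1$.

So the walk from $T[1]$ passes the digits of value 2 and increments the first other digit. It then resets the digits it passed, and returns through the service path. This is counting in base three. When all digits have value 2, the walk ends at $C[r]$.

Next consider the gates. The force on a gate variable $g_{\lambda j}$ is $\kappa$ times
$$I+M(2g_{\lambda j}-1)+\text{bias},$$
where the input $I$ from the other layers satisfies $|I|\le M-1$. Without a bias, binary values are pinned. Clearing brings a layer to 0 within time $1/\kappa$.

When a layer is loaded, both it and the cyclically next layer start at 0. The force on its $j$th variable is then $\kappa(\iota+\frac12+2Mg_{\lambda j})$. For layer 1, the integer $\iota$ is the excitation of gate $j$. For the other layers, it is the $j$th bit of the preceding layer minus 1. The variable stays at 0 if $\iota<0$, and otherwise reaches 1 within time $2/\kappa$. Hence the service path turns $(Y^{(i)},0,0)$ into $(Y^{(i+1)},0,0)$.

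Now let $\mu>0$. The nominal walk and its total duration do not depend on $\mu$. By induction along the walk, $x$ is within $O(\mu)$ of its nominal value at every vertex. Indeed, a non-timer edge has an energy drop of at least $\frac12-O(\mu)$, so by (5) it lasts $O(\mu)$ and moves $x$ by $O(\mu)$. A timer lasts exactly its nominal time, and multiplies errors by a bounded factor by Gronwall's inequality. This includes the errors of the balanced digits. So (R1) and (R2) hold for small $\mu$.

The timers at $A_2$, $B_2$ and $O_i$ have time to spare, so they bring their variables exactly to the boundary. A digit at $q_k=-48$ remains pinned while the applied value of $f$ is below 48, that is, until the edge entering $S_1[k]$. The gate variables remain pinned from the end of the timer at $O_6$ until the service path is next entered. This proves (a)–(c). □

LEMMA 2.

*1. The set $\Gamma$ is a union of edges of $Q$ and forms a copy of the machine's graph. Along each of these edges, $H$ is affine in $c$.*

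*2. At a vertex of $\Gamma$, the derivative of $\Pi$ is positive along every edge of $Q$ that is not in $\Gamma$.*

*3. Give $\Gamma$ its Euclidean edge lengths and the vertex energies $H(a,\cdot)$. For small $\eta$, this machine has a run with the same start and walk as in Lemma 1. Properties (a)–(c) hold, except possibly during the first half of each traversal leaving $T[1]$.*

PROOF. 1. Let $c\in\Gamma$. The support of $p$ is $\{j\}$ or $\{j,j+1\}$.

In the first case, $h$ is determined by $z$, and the support of $z$ consists of pairwise nonconflicting labels from block $j$. Apart from service labels, these come from at most $b+1$ consecutive levels. Reduction modulo $3b$ therefore creates no new adjacency among them. The graph has no triangles, so the support is a vertex or an edge within block $j$.

In the second case, $z$ uses only labels common to both blocks. These are the labels of $T[jb+1]$ and $X[jb+1]$, which conflict and are inactive. So $z$ is concentrated on one of them and $h=0$. This gives exactly the two edges between the blocks.

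Conversely, all these segments lie in $\Gamma$. They are faces of $Q$, since they are defined by setting coordinates to zero. Along each of them only one of $z,p$ varies, so (7) is affine in $c$.

2. Consider an edge of $Q$ at the vertex with label $s$ and block $j$, along which the derivative of $\Pi$ vanishes. It raises no coordinate that conflicts with a positive coordinate of the vertex. In particular, $h_{j'}^\pm=0$ on it for all $j'\ne j$.

The face so defined is affinely isomorphic to the product of the $z$-simplex and the $p$-simplex. Hence the edge either moves $z$ from $s$ to some $s'$, or moves $p$ from $j$ to some $j'$. In the first case, $z_{s'}$ conflicts with neither $z_s$ nor $p_j$, and $h_j^\pm$ conflict with none of these. In the second case, $p_{j'}$ is the only new positive coordinate. Either way no conflict occurs, so the edge lies in $\Gamma$.

3. The squared edge lengths tend to $2\delta^2=\mu$ as $\eta\to0$. At inactive vertices, $H(a,\cdot)=H_a$. At an active vertex $a$ of block $j$ and position $i$, the last line of (7) equals

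$$-60\sum_lK_{k(j,l)}\,x_{k(j,l)}\,\Big[(50+f_a)\eta^{\,l-i}-50\,\eta^{\,2(l-i)}\Big].$$

For $l=i$ the bracket is $f_a$, as required for $H_a$. For $l>i$ it is $O(\eta)$. For $l<i$ it is negative when $\eta\le\frac12$, because $f_a\le49$.

First omit the terms with $l<i$. What remains is a perturbation of the machine that vanishes with $\eta$. On each edge, solutions depend continuously on the data by Gronwall's inequality, and $u$ reaches 1 with positive speed. Conditions (R1) and (R2) are strict. So the perturbed machine has a run along the same walk, converging to the original run.

A coordinate pinned during some part of the original run now starts that part close to its boundary value. It is pushed there by a force bounded away from zero, so it becomes pinned after a time tending to zero. This gives (a)–(c) with the stated exception.

Now restore the omitted terms. At an active vertex of level $k$, they are positive multiples of digit variables with index below $k$. By (b), these variables are pinned at 0 whenever the run is on an edge at that vertex. The terms therefore leave (5) unchanged, and only press these variables harder against the boundary. At the other neighbors in (R2) they can only raise the energy. So the same curve is still a run. □

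Let $[0,t_f]$ be the time interval of this run. We regard it as a curve in $P=Q\times[0,1]^{r+3n}$.

LEMMA 3. *Let $(c_L,x_L)$ be the descent of $H+L\Pi$ on $P$ from the starting point of the run. As $L\to\infty$, it converges to the run uniformly on $[0,t_f]$, and $\int_0^{t_f}L\Pi(c_L)\,dt\to0$.*

PROOF. Initially $\Pi=0$, and $H$ is bounded on $P$. Hence $L\Pi(c_L)$ and $\int(|c_L'|^2+|x_L'|^2)\,dt$ are bounded independently of $L$. Every sequence $L\to\infty$ thus has a subsequence along which the curves converge uniformly and their derivatives converge weakly in the square-integrable sense.

Let $(c,x)$ be such a limit. Then $c$ lies in $\Gamma$. Passing to the limit in the time-integrated form of (4) shows that $x$ obeys (4) with gradient $\nabla_xH(c,x)$. It suffices to prove both claims along a further subsequence.

*The penalty vanishes.* Fix $t$. For large $L$ we have $c(t)\le\frac32c_L(t)$ coordinatewise. In each conflicting pair, at most one coordinate of $c(t)$ is nonzero. Therefore
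$$\nabla\Pi(c_L)\cdot c\le\tfrac32\Pi(c_L),\qquad \nabla\Pi(c_L)\cdot c_L=2\Pi(c_L).$$
For almost every $t$, testing (4) with $c(t)$ now gives, for large $L$,
$$\tfrac12L\Pi(c_L)\le\big(|c_L'|+O(1)\big)\,|c_L-c|.$$
The right side tends to zero in mean square. Along a subsequence, therefore, $L\Pi(c_L)\to0$ almost everywhere. By boundedness its integral also tends to zero.

*Inside an edge, the limit obeys (5).* Suppose that, during a compact time interval, $c$ lies in the relative interior of an edge with direction $d$. The coordinates of $c_L$ on the support of $d$ are then bounded away from zero. So both $d$ and $-d$ are feasible directions at $c_L$, and
$$d\cdot\big(c_L'+\nabla_cH+L\nabla\Pi(c_L)\big)=0.$$
For the same reason, $|d\cdot\nabla\Pi(c_L)|=O(\Pi(c_L))$. In the limit we get $d\cdot c'=-d\cdot\nabla_cH$, which is (5).

*The limit does not stall.* Suppose that $c$ stays at a vertex $a$ during an interval in which one edge of $\Gamma$ at $a$ is strictly downhill and all others are strictly uphill. Integrate
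$$|c_L'|^2=-\nabla_cH\cdot c_L'-\tfrac{d}{dt}L\Pi(c_L)$$
between two times of this interval at which $L\Pi(c_L)\to0$. There $c_L'$ tends weakly to zero, so the integral tends to zero. We can thus choose times $t_L$ in between at which (4) holds and $c_L'(t_L)\to0$.

Let $d_i$ be the vectors from $a$ to its neighbors in $Q$. Write $c_L(t_L)=a+\sum_i\lambda_id_i$ with $\lambda_i\ge0$. The cone of $Q$ at $a$ is pointed, so all $\lambda_i\to0$. Let $\psi_i=d_i\cdot(\nabla_cH+L\nabla\Pi)$ at time $t_L$. Every $d_i$ is a feasible direction, and so is $-d_i$ when $\lambda_i>0$. By (4),

$$\psi_i\ge-o(1)\ \text{ for all }i,\qquad \psi_i\le o(1)\ \text{ if }\lambda_i>0. \tag{9}$$

For an edge outside $\Gamma$, Lemma 2.2 gives $\psi_i\to\infty$, so $\lambda_i=0$ for large $L$.

As a function of the remaining $\lambda_i$, the quadratic $\Pi$ vanishes on each axis and is nonnegative for small $\lambda\ge0$. It therefore has the form $\sum_{i<j}\pi_{ij}\lambda_i\lambda_j$ with $\pi_{ij}\ge0$. Consequently, $\psi_i$ is bounded below by a positive constant on every uphill edge, and there too $\lambda_i=0$.

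So $c_L(t_L)$ lies on the downhill edge, along which $\Pi$ vanishes. For this edge, $\psi_i$ is bounded above by a negative constant. This contradicts (9).

*The limit is the run.* Suppose that the two agree when the run reaches a vertex other than its last. The strict inequalities in (R1) and (R2) persist for a short time. By (5), during this time the limit can neither enter an uphill edge nor return from the downhill edge. It cannot stall, so it enters the downhill edge at once. There it solves the same equations as the run, and by Gronwall's inequality the two agree up to the next vertex. Induction along the walk completes the proof. □

LEMMA 4. *Fix $L$, and let $\zeta=(c_L,x_L)$. Start system (8) at $y(0)=\zeta(0)$, and measure its time in units of $\Lambda^3$. As $\Lambda\to\infty$, both $\xi$ and $v$ converge to $\zeta$ uniformly on $[0,t_f]$, and $\int_0^{t_f}\Lambda|R(v)|^2dt\to0$.*

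PROOF. This is the usual estimate for a Yosida approximation [2]. Since $\nabla E=\Lambda^{-3}\nabla G$, equation (2) becomes

$$\xi'=-\nabla G(v)-\Lambda^3(\xi-v). \tag{10}$$

The point of the cube nearest to $\xi$ is $v$. Hence
$$(\xi-v)\cdot(\xi-\zeta)\ge0,\qquad |v-\zeta|\le|\xi-\zeta|,\qquad |\xi-v|\le|\xi-y|=O(\Lambda^{-2}).$$

Put $F=H+L\Pi$ and $\nu=-\zeta'-\nabla F(\zeta)$. The vector $\nu$ is bounded, so (4) and Hoffman's bound give $\nu\cdot(v-\zeta)\le O(|R(v)|)$. Since $\nabla G=O(\Lambda)$,

$$\begin{aligned}
\tfrac12\tfrac d{dt}|\xi-\zeta|^2&\le(v-\zeta)\cdot(-\nabla G(v)-\zeta')+O(1/\Lambda)\\
&=(v-\zeta)\cdot(\nabla F(\zeta)-\nabla F(v))+\nu\cdot(v-\zeta)-\Lambda|R(v)|^2+O(1/\Lambda)\\
&\le O(|\xi-\zeta|^2)-\tfrac\Lambda2|R(v)|^2+O(1/\Lambda).
\end{aligned}$$

As $|\xi(0)-\zeta(0)|\to0$, Gronwall's inequality gives the uniform convergence. Integrating the same estimate gives the last claim. □

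We can now finish the proof of Theorem 1. By Lemmas 3 and 4, both $\xi$ and $v$ can be made arbitrarily close to the run on $[0,t_f]$.

For an output unit $i$ we have $\partial_iG=\partial_iH$, which depends on neither $L$ nor $\Lambda$. Suppose that the run pins this unit at 0 during a closed interval. Then $\xi_i$ is close to zero at the start of the interval. By (10), $\xi_i'$ is below a negative constant whenever $\xi_i\ge0$. So the unit saturates at 0 after an arbitrarily short time and remains saturated for the rest of the interval. The value 1 is symmetric. By Lemma 2.3, we may take $s_i$ to be the end of the traversal that follows visit $i$ to $T[1]$.

It remains to show that the last output persists beyond $t_f$. The endpoint $\zeta^*$ of the run is a strict local minimum of $H$ on $\Gamma\times[0,1]^{r+3n}$: the only edge at $C[r]$ is uphill, and every coordinate of $x$ is pinned. Choose a small closed ball about $\zeta^*$ in which this minimum is strict and the forces on the output units keep their signs.

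Both penalties in (8) are nonnegative on $[0,1]^m$, and they vanish together only when $c\in\Gamma$. By compactness, there is an $\alpha>0$ such that, for all large $L$ and $\Lambda$, we have $G\ge H(\zeta^*)+\alpha$ on the part of the ball's boundary inside the cube.

By (3), $G(v)$ is nonincreasing. So $G(v(t_f))$ is at most its average over a short interval ending at $t_f$. By Lemmas 3 and 4, this average can be made smaller than $H(\zeta^*)+\alpha$. Then $v$ never leaves the ball after time $t_f$, and by (10) the output units stay saturated. This proves Theorem 1. □

## 5. THE MATCHING BOUND

THEOREM 2. *For every trajectory of every Hopfield system (1) of dimension $m$, the curves $v$ and $y$ have length at most $m^{3/2}3^m$. Consequently, simulating $N\ge3$ steps, each of which changes the state of the TLN, requires*
$$m\ge\log_3N-\tfrac32\log_3\log_3N.$$

PROOF. Fix a face of the cube, of dimension $d\ge1$. Let $I$ be the set of times at which $v$ lies in its relative interior. By (3), at almost all these times $|v'|$ is the norm of the gradient of $E$ restricted to the face.

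Choose orthonormal coordinates, with origin at the center of the face, that diagonalize this restriction. It then equals $\sum_{i=1}^d\phi_i(u_i)$, where each $\phi_i$ has degree at most two and $|u_i|\le\sqrt d/2$. For $s>0$, the set
$$J_i(s)=\{u:|u|\le\sqrt d/2,\ |\phi_i'(u)|\le s\}$$
is an interval. So any two points of the face with gradient norm at most $s$ differ in energy by at most $\sum_i\int_{J_i(s)}|\phi_i'|$. Since $E(v)$ decreases at the rate $|v'|^2$ at almost all times, including those spent in other faces,

$$\int_{\{t\in I:\,|v'|\le s\}}|v'|^2\,dt\le\sum_{i=1}^d\int_{J_i(s)}|\phi_i'(u)|\,du.$$

Multiply by $s^{-2}$ and integrate over $s>0$. By Tonelli's theorem and $\int_\alpha^\infty s^{-2}ds=1/\alpha$, we obtain
$$\int_I|v'|\,dt\le d^{3/2}.$$

The dimensions of all faces add up to $m3^{m-1}$. So $v$ has length at most $m^{3/2}3^{m-1}$.

Next, $|y'|=|v-y|$, and $\frac d{dt}|v-y|\le|v'|-|v-y|$ almost everywhere. Hence the length of $y$ exceeds that of $v$ by at most $\sqrt m$.

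Finally, each state-changing step adds at least 1 to the length of $v$. Thus $N\le m^{3/2}3^m$, which implies the stated bound. □

COROLLARY. *Let $\mathrm{Alt}(m)$ be the largest number of passages of one unit between opposite saturated states, over all Hopfield systems (1) of dimension $m$ and all their trajectories. Then*
$$3^{\,m-O(\sqrt m)}\le\mathrm{Alt}(m)\le m^{3/2}3^m.$$
*In particular, $\mathrm{Alt}(m)^{1/m}\to3$ as $m\to\infty$.*

PROOF. The upper bound follows from Theorem 2. For the lower bound, apply Theorem 1 to the single inverting gate $w_{11}=-1$, $w_{10}=0$. Take the largest $b$ with $b^2+57b+15\le m$, and add isolated units. Then $b^2=m-O(\sqrt m)$. □

## 6. A SIMULATION EXAMPLE

Consider the first carry of the machine for $b\ge2$. It starts from $(q_1,q_2)=(-48,0)$, which represents the number 2. The table gives the nominal energy in units of $K_1$, without the gate term.

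| vertex | $(q_1,q_2)$ | energy |
|---|---|---|
| $T[1]$ | $(-48,0)$ | $-1153$ |
| $C[1]$ | $(-48,0)$ | $-1154$ |
| $T[2]$ | $(-48,0)$ | $-11152$ |
| $X[2]$ | $(-48,12)$ | $-711152$ |
| $X[1]$ | $(0,12)$ | $-719999$ |
| $T[1]$ | $(0,12)$ | $-720001$ |

The control is back at its starting vertex, and the counter holds 3. The fall of the second digit has paid for lifting the first one back onto its barrier, and for one update of the gates.

## 7. CONCLUSIONS AND OPEN PROBLEMS

We have shown that the smallest saturated-linear symmetric Hopfield clock with $N$ full pulses has $(1+o(1))\log_3N$ units, and that a clock of this size can drive arbitrary threshold computations.

Unlike the construction of [14], ours comes with no explicit bounds on weights or time. It holds digits near unstable positions, and we make no claim of tolerance to noise. Is base three attainable with weights of polynomially many bits?

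A gap also remains in the second-order term of the optimal dimension, between $-O(\log\log N)$ and $O(\sqrt{\log N})$. Finally, the proof of Theorem 2 uses both the quadratic form of the energy and the equal time constants in (1). It would be interesting to find the corresponding growth rates for the logistic activation and for unequal time constants.
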